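# Resilience against Misbehaving Nodes under Saturation and Dead Zones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient consensus protocols discard extreme data and feed the remaining disagreement to a control law. With a linear law and synchronous updates, $(F+1,F+1)$-robustness of the graph suffices against $F$ misbehaving nodes that broadcast their outputs. We ask how this requirement depends on the law. For every nonzero, odd, non-decreasing, sector-bounded law, sampled synchronously and fast enough, we determine all pairs $(r,s)$ such that approximate consensus is reached on every $(r,s)$-robust graph. For $s\ge F+1$, the least such $r$ is $F+1$ if the law is unbounded or has no dead zone. For a bounded law with a dead zone, it is $\lfloor 4(F+1)/3\rfloor$ if the supremum of the law is not attained, and $\lfloor 3(F+1)/2\rfloor$ if it is. For ternary control, synchronized clocks have the same threshold as worst-case asynchronous clocks. Random polling achieves the middle threshold against outputs chosen independently of the randomness, and no schedule whose gaps obey the protocol's data-independent bound does better.

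## 1 Introduction

A network that computes by local averaging can be led astray by a single faulty or compromised unit. The standard defense, which goes back to [2], is to let each node ignore the $F$ largest and the $F$ smallest values it receives. Since genuine data are ignored as well, the communication graph must be redundant, and a basic design question is how much redundancy is needed.

For linear update rules the answer is well understood. If updates are synchronous and a misbehaving node shows the same value to all its neighbors, then $(F+1,F+1)$-robustness is necessary and sufficient [3]. The condition survives event-triggered communication [8] and randomized quantization [6]. If a misbehaving node can show different values to different neighbors, the exact condition is the stronger one of [4], called $(F+1)$-strict robustness in [7]. Asynchrony and delays can give a broadcasting node a similar power [5,6], and the usual sufficient conditions are then $(2F+1)$-robustness [5,6] or strict robustness [7].

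Senejohnny, Sundaram, De Persis and Tesi [1] combine the removal of extreme values with the ternary controller of [10], so that every node can run on its own clock. They obtain approximate consensus when any two normal nodes have $3F+1$ common neighbors. They also suggest that saturating the control helps resilience, because it limits the damage done by one wrong decision. A variant of the protocol works on $(2F+1)$-robust graphs, even with delays [9]. In that variant a moving node holds its input for a time equal to the measured disagreement, so its displacement per update is not saturated.

This paper asks what saturation itself costs. Suppose that the clocks in [1] are perfectly synchronized, so that all neighbors of a misbehaving node always read the same value. Is $(F+1,F+1)$-robustness then enough? It is not. We find the exact robustness threshold for every nonzero, odd, monotone, sector-bounded control law (Theorem 1). Saturation alone costs nothing, and neither does a dead zone alone. Together they raise the threshold for $(r,F+1)$-robust graphs from $F+1$ to about $4F/3$ or $3F/2$, depending only on whether the saturation level is attained.

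For the ternary law we also determine the role of the clocks. Worst-case asynchronous clocks have the same threshold as synchronized ones (Theorem 2). Random polling achieves the threshold of about $4F/3$, provided the misbehaving outputs do not depend on the random choices. This is optimal among schedules whose gaps obey the data-independent bound of [1] (Theorem 3). Our bounds on the final disagreement are not explicit, unlike the bound $3\varepsilon$ of [1].

The loss of resilience comes from *time sharing*. A saturated node that accepts a distant value moves only a little, however distant that value is. The dead zone hides this movement from its neighbors, who later pull it back. The misbehaving nodes therefore need to keep each node from accepting distant values only for part of the time, and they can serve different nodes in turn. To our knowledge, this mechanism and the resulting thresholds are new. The treatment of the remaining laws adapts the shrinking-set argument of [3], and Theorem 2 carries the condition of [4,7] over to the protocol of [1]. The idea of randomizing update times against an attacker is due to [6].

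## 2 System definition and main results

Let $\mathcal G$ be a connected undirected graph on a set $\mathcal I$ of $n\ge2$ nodes. Node $i$ has neighbor set $\mathcal Q_i$ and degree $d_i$. Fix an integer $F\ge1$. The nodes are divided into a set $\mathcal M$ of misbehaving nodes and a nonempty set $\mathcal N$ of normal nodes. Every node $j$ has an output $z_j(t)\in\mathbb R$, which its neighbors can read from time $0$ on. Normal nodes satisfy
$$\dot x_i(t)=u_i(t),\qquad z_i(t)=x_i(t).$$
We write
$$x_m(t):=\min_{i\in\mathcal N}x_i(t),\qquad x_M(t):=\max_{i\in\mathcal N}x_i(t),\qquad V(t):=x_M(t)-x_m(t).$$

### 2.1 Coordination protocol

*(i) Control logic.* A normal node $i$ polls its neighbors at times $t^i_0<t^i_1<\cdots$. From the differences $z_j(t)-x_i(t)$, $j\in\mathcal Q_i$, it deletes the $F$ largest positive ones and the $F$ most negative ones. If fewer than $F$ differences have a given sign, all of them are deleted. The sum of the remaining differences is $\operatorname{ave}_i(t)$. The control is zero before $t_0^i$, and
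$$u_i(t)=\varphi(\operatorname{ave}_i(t^i_k)),\qquad t\in[t^i_k,t^i_{k+1}).$$

The *law* $\varphi:\mathbb R\to\mathbb R$ is odd, non-decreasing and not identically zero, and $\varphi(\chi)\le\kappa\chi$ for all $\chi\ge0$ and a fixed $\kappa>0$. It has a *dead zone* if $\varphi(\eta)=0$ for some $\eta>0$. Every law belongs to exactly one of three classes.

- *Class 1:* $\varphi$ is unbounded or has no dead zone.
- *Class 2:* $\varphi$ is bounded, has a dead zone, and does not attain its supremum.
- *Class 3:* $\varphi$ is bounded, has a dead zone, and attains its supremum.

The *ternary law* of [1] is $\operatorname{sign}_\varepsilon(\chi)$, equal to $0$ for $|\chi|<\varepsilon$ and to $\operatorname{sign}(\chi)$ otherwise. It is of class 3, and we take $\kappa=1/\varepsilon$.

*(ii) Timing.* Let $\overline\Delta_i:=1/(4\kappa d_i)$. We consider three timing rules, the last two only for the ternary law.

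- **(T1)** *Synchronous polling.* All normal nodes use $t_k^i=k\Delta$, where $0<\Delta\le\min_i\overline\Delta_i$.
- **(T2)** *Asynchronous polling.* Each normal node uses any schedule with $t^i_0\le\overline\Delta_i$ whose gaps are bounded away from zero and satisfy
$$t^i_{k+1}-t^i_k\le\frac{1}{4d_i}\max\{\varepsilon,|\operatorname{ave}_i(t^i_k)|\}.$$
- **(T3)** *Random polling.* Here $t_0^i=0$. At every poll, an independent fair coin sets the next gap to $\delta$ or $2\delta$, where $0<2\delta\le\min_i\overline\Delta_i$.

Rule (T2) is that of [1], without the start-up phase. We call a (T2) schedule *fast* if all gaps of each node $i$ are at most $\overline\Delta_i$, the bound that is valid whatever the data. For the ternary law, (T1) and (T3) produce fast schedules.

### 2.2 Assumptions and main results

The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal M$ is fixed and $|\mathcal M|\le F$. The outputs $z_j$, $j\in\mathcal M$, are arbitrary functions of time. Under (T3), these functions are fixed before the coins are tossed.

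Arbitrary outputs correspond to the generic misbehavior of [1]. Normal nodes always stay in the convex hull of their initial values (Lemma 2), so only agreement is at issue.

**Definition 1.** The network reaches *approximate consensus* if there is a constant $c$ such that $\limsup_{t\to\infty}V(t)<c$ for every choice of $\mathcal M$, of the initial values and of the misbehaving outputs. Under (T2) this must hold for every schedule, and under (T3) with probability one.

The constant may depend on the graph and on the protocol parameters, but not on the initial values.

**Definition 2** [3]. A node of a set $X\subseteq\mathcal I$ is *$r$-reachable* if it has at least $r$ neighbors outside $X$. The graph is *$(r,s)$-robust* if, for all disjoint nonempty sets $X_1,X_2$, either one of them consists of $r$-reachable nodes, or together they contain at least $s$ such nodes.

Given disjoint nonempty sets $L,R\subseteq\mathcal N$ and a node $i\in L\cup R$, let $e_i$ be the number of *normal* neighbors of $i$ outside the set, $L$ or $R$, that contains $i$.

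**Definition 3** [4,7]. The graph is *$(F+1)$-strictly robust* if, for all $\mathcal M$ with $|\mathcal M|\le F$ and all such $L,R$, some $i\in L\cup R$ has $e_i\ge F+1$.

Let $r,s\ge1$ be integers, put $\sigma:=\max\{F+1-s,0\}$, and define
$$g_1:=\sigma,\qquad g_2:=\max\Big\{\sigma,\Big\lfloor\frac{F+\sigma+1}{3}\Big\rfloor\Big\},\qquad g_3:=\Big\lfloor\frac{F+\sigma+1}{2}\Big\rfloor .$$
Note that $g_1\le g_2\le g_3\le F$.

**Theorem 1.** *Consider a law of class $\alpha\in\{1,2,3\}$ with synchronous polling (T1).*

*(i) If $r\ge F+1+g_\alpha$, approximate consensus is reached on every $(r,s)$-robust graph. If moreover $\varphi$ has no dead zone, then $V(t)\to0$.*

*(ii) If $r\le F+g_\alpha$, there is an $(r,s)$-robust graph on which, for every admissible $\Delta$ and every $D>0$, some execution has $V(t)=D$ for all $t$.*

**Theorem 2.** *Consider the ternary law with asynchronous polling (T2). Approximate consensus is reached if and only if $\mathcal G$ is $(F+1)$-strictly robust. It is reached on every $(r,s)$-robust graph if and only if $r\ge F+1+g_3$.*

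**Theorem 3.** *Consider the ternary law.*

*(i) If $r\ge F+1+g_2$, random polling (T3) gives approximate consensus on every $(r,s)$-robust graph, against outputs fixed before the coins are tossed.*

*(ii) If $r\le F+g_2$, there is an $(r,s)$-robust graph with the following property. For every $D>0$ there are initial values and periodic misbehaving outputs such that $V(t)=D$ for all $t$, under every fast schedule.*

For $s\ge F+1$, the three thresholds $F+1+g_\alpha$ are
$$F+1,\qquad \lfloor 4(F+1)/3\rfloor,\qquad \lfloor 3(F+1)/2\rfloor,$$
and they are distinct for all $F\ge3$. For $s=1$ they all equal $2F+1$. The effect is therefore invisible in results stated in terms of $r$-robustness alone.

Theorem 2 also lowers the number of common neighbors required in [1] to $\max\{3F-1,2F+1\}$, though without the bound $3\varepsilon$. Indeed, suppose that all $e_i\le F$ for some $L,R$. If an edge joins $L$ to $R$, its endpoints have at most $F+2(F-1)$ common neighbors. If there is no such edge, a node of $L$ and a node of $R$ have at most $2F$.

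## 3 Monotonicity properties

The first two lemmas hold on every graph. Since $\varphi$ is odd, each statement about low values has a mirror image about high values, which we use without further comment.

**Lemma 1.** *Let $i\in\mathcal N$, $a\le x_m(t)$ and $p:=x_i(t)-a$. Then $\operatorname{ave}_i(t)\ge-d_ip$. If at least $F+1$ neighbors of $i$ have output at least $a+B$, then $\operatorname{ave}_i(t)\ge B-np$.*

*Proof.* Neighbors with output below $a$ are misbehaving. There are at most $F$ of them and they give the most negative differences, so they are deleted. Every remaining difference is thus at least $-p$, which proves the first claim.

If $B\le p$, the second claim follows from the first because $d_i\le n-1$. If $B>p$, a difference of at least $B-p$ survives the deletion, and $\operatorname{ave}_i(t)\ge B-d_ip$. ∎

Under (T1), the states are affine between polls. In Sections 3–5 we therefore let time range over the multiples of $\Delta$ whenever (T1) is in force.

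**Lemma 2.** *Under each timing rule, $x_m$ is non-decreasing and $x_M$ is non-increasing. Under (T1), for $i\in\mathcal N$ and $a\le x_m(t)$,*
$$x_i(t+\Delta)-a\ge\tfrac34\,(x_i(t)-a).\tag{1}$$

*Proof.* Under (T1), Lemma 1 gives $\Delta u_i(t)\ge-\Delta\kappa d_i(x_i(t)-a)$. This yields (1), and hence monotonicity.

For (T2), which includes (T3), we repeat the argument of [1, Lemma 1]. Suppose that $u_i=-1$ on $[t^i_k,t^i_{k+1})$, and let $\beta:=x_i(t^i_k)-x_m(t^i_k)$. Lemma 1 gives $\varepsilon\le|\operatorname{ave}_i(t^i_k)|\le d_i\beta$. Hence $\beta>0$ and the interval has length at most $\beta/4$. Normal speeds are at most $1$, so $x_i-x_m\ge\beta/2$ on the interval. A node at the minimum thus never has negative velocity, and the piecewise affine function $x_m$ is non-decreasing. ∎

Robustness will be used through the next observation.

**Lemma 3.** *Let $\mathcal G$ be $(r,s)$-robust. Let $X_1,X_2$ be disjoint sets, each containing a normal node, and together containing at most $F-\sigma$ misbehaving nodes. Then one of them contains an $r$-reachable normal node.*

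*Proof.* This follows from Definition 2, since $F-\sigma=\min\{F,s-1\}<s$. ∎

## 4 Laws without saturation or without a dead zone

*Proof of Theorem 1(i) for class 1.* We first note a consequence of $r\ge F+1+\sigma$:

> $(*)$ If two disjoint sets each contain a normal node, one of them contains an $(F+1)$-reachable normal node.

To see this, remove at most $\sigma$ misbehaving nodes from the sets, apply Lemma 3, and put the removed nodes back.

Suppose that the conclusion fails. We treat two cases in parallel.

*Case 1: $\varphi$ has no dead zone.* Take an execution with $\lim V>0$, and use it for every $\nu\in\mathbb N$, with $t_\nu:=\nu\Delta$. Call an element of $[-\infty,+\infty]$ *small* if it is at most $0$.

*Case 2: $\varphi$ has a dead zone and is unbounded.* For every $\nu$, take an execution with $\lim V\ge\nu$ and a time $t_\nu$ after which $V$ decreases by at most $1$. Passing to a subsequence, we may assume that $\mathcal M$ does not depend on $\nu$. Call an element *small* if it is less than $+\infty$.

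In either case, pass to a subsequence along which the limits
$$p_j(k):=\lim_\nu\,[z_j(t_\nu+k\Delta)-x_m(t_\nu)],\qquad q_j(k):=\lim_\nu\,[x_M(t_\nu)-z_j(t_\nu+k\Delta)]$$
exist in $[-\infty,+\infty]$ for all $j\in\mathcal I$ and $0\le k\le n$. Let $X_1(k)$ and $X_2(k)$ be the sets of nodes with small $p_j(k)$ and small $q_j(k)$, respectively.

These sets are disjoint, since the two brackets add up to $V(t_\nu)$. Each contains a normal node, since the total change of $x_m$ and $x_M$ after $t_\nu$ tends to $0$ in Case 1 and is at most $1$ in Case 2. By (1), a normal node outside $X_1(k)$ is outside $X_1(k+1)$, and likewise for $X_2$.

By $(*)$ and symmetry, we may assume that some normal $i\in X_1(k)$ has $F+1$ neighbors outside $X_1(k)$. Lemma 1 shows that $\operatorname{ave}_i(t_\nu+k\Delta)$ has a positive lower limit in Case 1 and tends to $+\infty$ in Case 2. By the hypothesis on $\varphi$, the same is true of $u_i(t_\nu+k\Delta)$. Hence $i\notin X_1(k+1)$.

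The number of normal nodes in $X_1(k)\cup X_2(k)$ therefore decreases strictly at each of $n$ steps. This is impossible, since it always lies between $2$ and $n$. ∎

## 5 Saturated laws

In this section $U:=\sup\varphi<\infty$. A single poll now has a bounded effect, so we must follow the network over long intervals. We first show that a failure of consensus produces two groups of nodes that stay near the two extremes for arbitrarily long times.

A *history* consists of a set $\mathcal M$, initial values, the entire misbehaving outputs, a *present time* $t$, and timing data. Under (T1) and (T2), the timing data are the entire schedule. Under (T3), they are the coins tossed up to time $t$. A *continuation* is an execution consistent with the history. It is unique under (T1) and (T2). For a given history, put
$$p_j(\cdot):=z_j(\cdot)-x_m(t),\qquad q_j(\cdot):=x_M(t)-z_j(\cdot).$$
For normal nodes, these functions are nonnegative from time $t$ on.

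**Lemma 4.** *Suppose that approximate consensus fails. Then there are a set $\mathcal M$, disjoint nonempty sets $L,R\subseteq\mathcal N$ and a constant $K>0$ with the following property. For all $T,B>0$ there is a history with $V(t)\ge2B$ such that, along every continuation and throughout $[t,t+T]$,*
$$p_i\le K\ \ (i\in L),\qquad q_i\le K\ \ (i\in R),\tag{2}$$
$$p_j\ge B\ \ (j\in\mathcal N\setminus L),\qquad q_j\ge B\ \ (j\in\mathcal N\setminus R).\tag{3}$$

The point is that $K$ depends on neither $T$ nor $B$.

*Proof.* Call a history *$\nu$-stalled* if $V(t)\ge\nu$ and, along every continuation, $V$ decreases by at most $1$ on $[t,t+\nu]$.

Such histories exist for every $\nu$. Under (T1) and (T2), take a late time in an execution with $\lim V\ge\nu$. Under (T3), suppose that there is none. Then, whenever $V\ge\nu$, it drops by more than $1$ within time $\nu$ with conditional probability at least $2^{-n(\nu/\delta+1)}$. Since $V$ is non-increasing and nonnegative, it almost surely falls below $\nu$. This is approximate consensus with $c=\nu$, contrary to the hypothesis.

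Call a sequence of histories *divergent* if:

- its members have the same set $\mathcal M$;
- they are $\nu$-stalled with $\nu\to\infty$ along the sequence;
- each of the quantities $p_i(t)$ and $q_i(t)$, $i\in\mathcal N$, either is bounded along the sequence or tends to infinity.

Divergent sequences exist, by passing to subsequences. For such a sequence, let $L$ and $R$ be the sets of normal nodes with bounded $p_i(t)$ and bounded $q_i(t)$. They are nonempty because the minimum and the maximum are attained, and disjoint because $p_i+q_i=V(t)\to\infty$.

Choose a divergent sequence for which $|L|+|R|$ is smallest. Normal speeds are at most $U$. Hence, for any fixed $T$ and $B$, all sufficiently late members satisfy $V(t)\ge2B$ and (3).

Suppose that no $K$ has the stated property. For each $\ell\in\mathbb N$, choose $T_\ell,B_\ell$ for which it fails with $K=\ell$. Take a member of the sequence that is $(\ell+T_\ell+1)$-stalled and satisfies $V(t)\ge 2B$ and (3) with $T=T_\ell$ and $B=\max\{B_\ell,\ell\}$. Along some continuation, (2) with $K=\ell$ must fail at some $t'\in[t,t+T_\ell]$.

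Follow this continuation and make $t'$ the present time. The new history is $\ell$-stalled, and its reference values $x_m(t'),x_M(t')$ differ from the old ones by at most $1$. Pass to a divergent subsequence of the new histories along which the same inequality in (2) fails. Its sets satisfy $L'\subseteq L$ and $R'\subseteq R$ by (3), and one of these inclusions is strict. This contradicts minimality. ∎

For $H\subseteq\mathcal M$, we say that $H$ *exposes*
$$i\in L\ \text{ if }\ e_i+|\mathcal Q_i\cap H|\ge F+1,\qquad i\in R\ \text{ if }\ e_i+|\mathcal Q_i\cap(\mathcal M\setminus H)|\ge F+1.$$

In the setting of Lemma 4, let $H(t')$ be the set of misbehaving nodes whose output at time $t'$ exceeds $(x_m(t)+x_M(t))/2$. These nodes have $p_j(t')\ge B$, and the other misbehaving nodes have $q_j(t')\ge B$. Lemma 1 gives, for $i\in L$ and $t'\in[t,t+T]$,
$$\operatorname{ave}_i(t')\ge\begin{cases}B-nK&\text{if }H(t')\text{ exposes }i,\\-nK&\text{otherwise.}\end{cases}\tag{4}$$
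The same bounds hold for $-\operatorname{ave}_i(t')$ when $i\in R$.

The next lemma is the source of the constants $g_2$ and $g_3$.

**Lemma 5.** *Let $\mathcal G$ be $(r,s)$-robust, and let $L,R\subseteq\mathcal N$ be disjoint and nonempty.*

*(i) If $r\ge F+1+g_3$, some $i\in L\cup R$ has $e_i\ge F+1$.*

*(ii) If $r\ge F+1+g_2$ and all $e_i\le F$, there are $i\in L$ and $j\in R$ such that every $H\subseteq\mathcal M$ exposes $i$ or $j$.*

*Proof.* (i) Let $g=g_3$, so that $2g\ge F+\sigma$. We can then choose disjoint sets $M_1,M_2\subseteq\mathcal M$, each of size $\max\{|\mathcal M|-g,0\}$, and their total size is at most $F-\sigma$. Apply Lemma 3 to $L\cup M_1$ and $R\cup M_2$. We obtain a normal node with at least $F+1+g$ neighbors outside its set, and at most $g$ of these are misbehaving.

(ii) Let $g=g_2$, so that $\sigma\le g\le F$ and $3g\ge F+\sigma-1$. Partition $\mathcal M$ into sets $M_0,M_1,M_2$ with
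$$|M_0|\le\sigma,\qquad|M_1|\le g-\sigma,\qquad|M_2|\le F-g.$$
Put $W:=\mathcal M\setminus M_1$. Then
$$|M_1|+|M_2|\le F-\sigma,\qquad|\mathcal M\setminus M_2|\le g,\qquad|W|\le F+\sigma-g\le2g+1.$$

Apply Lemma 3 to $L\cup M_1$ and $R\cup M_2$. A node of $R$ has at most $F+g$ neighbors outside $R\cup M_2$. Hence some $i\in L$ satisfies
$$e_i+|\mathcal Q_i\cap W|\ge F+1+g.$$
The same argument with $L\cup M_2$ and $R\cup M_1$ gives $j\in R$ with
$$e_j+|\mathcal Q_j\cap W|\ge F+1+g.$$
For every $H$, either $|W\setminus H|\le g$ or $|W\cap H|\le g$. In the first case $H$ exposes $i$, and in the second it exposes $j$. ∎

*Proof of Theorem 1(i) for classes 2 and 3.* Suppose that approximate consensus fails. Apply Lemma 4 with $T$ a multiple of $\Delta$ and $B>nK$. For $i\in L\cup R$, let $\theta_i$ be the fraction of polls in $[t,t+T)$ at which $i$ is exposed. By (2) and (4),
$$K\ge T\,[\theta_i\,\varphi(B-nK)-(1-\theta_i)\,\varphi(nK)].\tag{5}$$

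If $e_i\ge F+1$, then $\theta_i=1$, and (5) fails for large $B$ and $T$. Thus all $e_i\le F$. For class 3, this contradicts Lemma 5(i).

For class 2, Lemma 5(ii) gives two nodes with $\theta_i+\theta_j\ge1$. One of the two fractions is at least $1/2$, and (5) yields
$$K\ge\tfrac T2\,[\varphi(B-nK)-\varphi(nK)].$$
Since $\varphi$ does not attain its supremum, we can choose $B$ so that the bracket is positive. A large $T$ then gives a contradiction. ∎

*Proof of Theorem 2.* Suppose that approximate consensus fails. Apply Lemma 4 with $B=nK+\varepsilon$ and $T>2K+\varepsilon$. Every node $i\in L$ polls in $[t,t+K+\varepsilon]$: a resting node waits at most $\varepsilon/4$, and by (2) a moving node keeps its input for at most time $K$.

If $e_i\ge F+1$, then (4) shows that $u_i=1$ from that poll until $t+T$, which violates (2). The same applies to $R$. Hence all $e_i\le F$, and $\mathcal G$ is not $(F+1)$-strictly robust.

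Conversely, suppose that all $e_i\le F$ for some $\mathcal M,L,R$. Start $R$ at $D$ and all other normal nodes at $0$. With $2\delta\le\min_i\overline\Delta_i$, let $R$ poll at the odd multiples of $\delta$ and the other normal nodes at the even multiples. Let the misbehaving outputs be $D$ at the odd multiples and $0$ at the even ones. By induction, every node of $L\cup R$ sees at most $F$ nonzero differences at each poll and never moves. Thus $V\equiv D$, where $D$ is arbitrary.

In the last assertion, sufficiency follows from Lemma 5(i). Necessity follows from Theorem 1(ii), proved in Section 6, because (T1) is a special case of (T2). ∎

*Proof of Theorem 3(i).* Suppose that approximate consensus fails, and apply Lemma 4 with $B=nK+\varepsilon$ and $T$ large. As in the previous proof, all $e_i\le F$. Take $i\in L$ and $j\in R$ from Lemma 5(ii).

Give each multiple of $\delta$ the label $i$ if node $i$ is exposed at that time, and the label $j$ otherwise. The node named by the label is always exposed. By Assumption 1, the labels are the same for all continuations. We may therefore use them to select a continuation.

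Let $t_*$ be the first multiple of $\delta$ with $t_*\ge t+2\delta$. Choose short gaps before $t_*$, so that both nodes poll at $t_*$. From then on, let each of the two nodes take a long gap exactly when the current instant carries its own label and the next one does not. Each node then polls at every instant that carries its own label.

Consider an interval between consecutive multiples of $\delta$ in $[t_*,t+T]$. By (4), $p_i$ has slope $1$ on it if its first instant has label $i$, and $q_j$ has slope $1$ if that instant has label $j$. Hence $p_i+q_j$ does not decrease. If the label has just changed, the other node is still holding its previous input, and $p_i+q_j$ increases by $2\delta$.

Since $0\le p_i+q_j\le2K$, at most $K/\delta$ of these intervals begin with a change of label after $t_*$. By (2), a run of intervals with the same label lasts at most $K$. Thus $T$ is bounded in terms of $K$ and $\delta$, a contradiction. ∎

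## 6 Time-sharing misbehavior

We now prove the negative statements. The graphs consist of two large cliques $L$ and $R$, called *sides*, and a set $\mathcal M$ of $F$ further nodes.

A *type* is a pair $(Y,e)$ with $Y\subseteq\mathcal M$ and $0\le e\le F$. Each side is given a finite list of types whose sets $Y$ cover $\mathcal M$. A side consists of $w:=2r+s$ *gateways* of each of its types, together with $C$ *inner nodes*.

A gateway of type $(Y,e)$ is also joined to all nodes of $Y$ and to $e$ inner nodes of the opposite side. No inner node is used twice in this way, and there are no other edges. The construction is possible whenever $C\ge FP$, where $P$ is the larger of the numbers of gateways on the two sides.

**Lemma 6.** *Suppose that, for all disjoint $M_1,M_2\subseteq\mathcal M$ with $|M_1|+|M_2|\le F-\sigma$, either some type of $L$ has $e+|Y\setminus M_1|\ge r$, or some type of $R$ has $e+|Y\setminus M_2|\ge r$. Then the graph is $(r,s)$-robust for every $C\ge FP$.*

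*Proof.* Let $X_1,X_2$ be disjoint and nonempty. Say that a set *holds* a side if it misses fewer than $r$ nodes of that side.

Suppose first that one of the sets holds neither side. Then all its normal nodes are $r$-reachable. If its misbehaving nodes are $r$-reachable too, we are done. Otherwise, it contains a misbehaving node with fewer than $r$ neighbors outside it. That node has at least $w$ normal neighbors, so the set contains at least $w-r\ge s$ normal nodes, and we are again done.

Each side has at least $2r$ nodes, so it cannot be held by both sets. We may thus assume that $X_1$ holds $L$ and $X_2$ holds $R$. Every misbehaving node then has at least $w-r\ge r$ neighbors in each set. If $X_1\cup X_2$ contains $s$ misbehaving nodes, we are done.

Otherwise the hypothesis applies to $M_1:=\mathcal M\cap X_1$ and $M_2:=\mathcal M\cap X_2$. Say that it gives a type of $L$. Of the $w$ gateways of this type, fewer than $r$ lie outside $X_1$. Fewer than $r$ have a neighbor in $R\cap X_1$, since $|R\cap X_1|<r$ and no inner node is used twice. At least $s$ gateways remain, and all of them are $r$-reachable. ∎

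*Proof of Theorems 1(ii) and 3(ii).* It suffices to treat $r=F+g$, where $g$ is the relevant number among $g_1,g_2,g_3$. Start $L$ at $0$ and $R$ at $D$. By Lemma 2, normal states remain in $[0,D]$.

If $g=\sigma$, give $L$ the type $(\mathcal M,F)$ and $R$ the type $(\mathcal M,0)$. Lemma 6 applies because $|\mathcal M\setminus M_1|\ge\sigma$. Let all misbehaving outputs be $0$. Every normal node sees at most $F$ nonzero differences, so none moves, whatever the law and the schedule.

In the remaining cases, $\varphi$ has supremum $U<\infty$ and $\varphi(\eta)=0$ for some $\eta>0$. Put
$$h:=\eta/P,\qquad\lambda:=1/(4\kappa C).$$
Normal nodes have degree at least $C$, so their first polling times and all their gaps are at most $\lambda$.

The misbehaving nodes cycle through a list of $\Pi$ subsets $H\subseteq\mathcal M$, spending a *slot* of length $\tau$ on each. During that slot, the nodes of $H$ output $D$ and the others output $0$. A gateway is *shielded* in a slot if $H$ does not expose it.

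*Case 1: class 3, rule (T1), $g=g_3$.* Give both sides the type $(\mathcal M,F)$. In Lemma 6, one of $M_1,M_2$ has at most $\lfloor(F-\sigma)/2\rfloor=F-g$ elements, so the hypothesis holds.

Use the list $\emptyset,\mathcal M$, with $\Pi=2$ and $\tau=\Delta$. Every gateway is shielded in one of the two slots. Choose $A>0$ with $\varphi(A)=U$.

*Case 2: $g=g_2>\sigma$, with a class 2 law under (T1), or the ternary law under a fast schedule.* Here $1\le g\le F$ and $3g\le F+\sigma+1$. Give $L$ all types $(Y,F)$ with $|Y|=g$, and give $R$ the single type $(\mathcal M,F-g)$.

We check the hypothesis of Lemma 6. If $|\mathcal M\setminus M_1|\ge g$, a type of $L$ with $Y\cap M_1=\emptyset$ works. Otherwise $|M_1|\ge F-g+1$, so $|M_2|\le g-1-\sigma$. The type of $R$ then gives
$$(F-g)+|\mathcal M\setminus M_2|\ge2F-2g+1+\sigma\ge F+g.$$

Let $J:=\binom Fg$. The list consists of the $J$ sets $\mathcal M\setminus Y$ with $|Y|=g$, followed by $J-1$ copies of $\emptyset$. Thus $\Pi=2J-1$. The gateways of $R$ are shielded in the first $J$ slots. A gateway of $L$ of type $(Y,F)$ is shielded in the slot $\mathcal M\setminus Y$ and in the last $J-1$ slots. Every gateway is therefore shielded in a strict majority of the slots.

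Put $\tau:=h/(3\Pi U)$, and choose $A>0$ with $J\varphi(A)>(J-1)U$.

*Choice of $C$.* The constants $P,h,\Pi,A$, and in Case 2 also $\tau$, do not depend on $C$. Take $C\ge FP$ so large that
$$\eta-(C-F)h/3\le-A.\tag{6}$$
In Case 1, require also $2\lambda U\le h/3$. In Case 2, require also $\lambda<\tau$ and
$$U\,[(J-1)\tau+J\lambda]\le\varphi(A)\,J(\tau-\lambda),\tag{7}$$
which holds for large $C$ by the choice of $A$. In both cases $\Pi\tau U\le h/3$, so a normal node moves by at most $h/3$ during one cycle. The graph depends neither on $D$ nor on the schedule.

*The invariant.* We claim that, at the start of every cycle, no inner node has moved and every gateway is within $2h/3$ of its initial value. Assume this at the start of a cycle. We argue for $L$, the argument for $R$ being its mirror image.

Throughout the cycle, the gateways of $L$ lie in $[0,h]$. An inner node of $L$ has at most one neighbor outside $L$, and $F\ge1$. As long as the inner nodes are at $0$, each of them therefore computes
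$$0\le\operatorname{ave}_i\le Ph=\eta$$
and applies zero control. By induction on the polling instants, they stay at $0$ for the whole cycle.

Now let a gateway $i\in L$ poll while it is shielded. At most $F$ of its neighbors lie in $R\cup H$, so its retained positive differences add up to at most $Ph=\eta$. The inner nodes of $L$ give $C$ differences equal to $-x_i$, of which at most $F$ are deleted. Hence
$$\operatorname{ave}_i\le\eta-(C-F)x_i.\tag{8}$$

If $x_i<h/3$ at some time in the cycle, then $x_i\le2h/3$ at its end. Otherwise, (6) and (8) show that every shielded poll gives $u_i\le-\varphi(A)$.

- In Case 1, polls occur at the starts of the slots. The displacement over the cycle is at most $\tau(U-\varphi(A))=0$.
- In Case 2, the node polls within time $\lambda$ of the start of each slot. Thus $u_i\le-\varphi(A)$ for a total time of at least $J(\tau-\lambda)$, and $u_i\le U$ for the rest of the cycle. The displacement is at most $0$ by (7).

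This proves the invariant. The inner nodes remain at $0$ and $D$ forever, so $V\equiv D$. ∎

## 7 A numerical example

The following instance can be computed exactly. Take $F=1$ and $r=s=2$, with the type $(\mathcal M,1)$ on both sides and $C=8$. Each side is a clique of six gateways and eight inner nodes. The graph has $29$ nodes and maximum degree $15$, and it is $(2,2)$-robust by Lemma 6.

Use the ternary law with $\varepsilon=0.008$ and synchronous polling with $\Delta=10^{-4}$. Start $L$ at $0$ and $R$ at $1$, and let the misbehaving node output $0$ and $1$ at alternate polls.

The gateways of $L$ share a value $y$. They compute $\operatorname{ave}_i=1-8y$ when the misbehaving output is $1$, and $\operatorname{ave}_i=-8y$ when it is $0$. Hence $y$ rises by $\Delta$ every two polls until it reaches $0.001$, and then alternates between $0.0009$ and $0.001$. The inner nodes compute $0\le\operatorname{ave}_i\le6y<\varepsilon$ and never move. The side $R$ behaves symmetrically. The disagreement stays equal to $1$, although all neighbors of the misbehaving node always read the same value from it.

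For $F=1$ and $s=2$ we have $g_1=g_2=0$. By Theorem 1, the same network reaches approximate consensus if the ternary law is replaced by $\operatorname{sign}_\varepsilon(\chi)\tanh(|\chi|/\varepsilon)$. It reaches exact consensus with the law $\operatorname{sign}(\chi)\min\{|\chi|/\varepsilon,1\}$.

## 8 Conclusions

The robustness needed for resilient consensus depends on the control law, even with broadcast communication and synchronized clocks. Among odd, monotone, sector-bounded laws, only three features matter: whether the law has a dead zone, whether it is bounded, and whether its supremum is attained. For ternary control, synchronizing the clocks leaves the worst-case threshold unchanged. Random polling achieves the best threshold available to fast schedules, against outputs fixed in advance.

Theorems 1 and 3 are sharp for the classes of $(r,s)$-robust graphs. They do not characterize the individual graphs on which a given saturated law succeeds, and such a characterization remains open. Our sufficiency proofs use compactness, so explicit bounds on the final disagreement would also be of interest. Finally, Theorem 3(ii) does not cover the longer, data-dependent gaps allowed by self-triggering, which let a node respond to one distant value with a large displacement.
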